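# NEAREST POINTS AND THE RADIUS OF METRIC REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularity modulus of a set-valued mapping $F$ measures the conditioning of the inclusion $y\in F(x)$. For mappings with locally closed graph from a Riemannian manifold to a finite-dimensional normed space, Dontchev and Lewis proved that its reciprocal is the size of the smallest Lipschitz perturbation destroying metric regularity. They also proved that the modulus, when finite, has calmness modulus equal to its own square. We give a short, self-contained proof of both statements. It needs only compactness and the triangle inequality, so the manifold may be replaced by any locally compact metric space. The worst perturbation turns out to be a distance function times a fixed vector.

**Key words:** metric regularity, set-valued mapping, radius theorem, distance to ill-posedness, nearest point, Riemannian manifold.

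**AMS Subject Classification:** Primary: 49J53; Secondary: 90C31.

## 1 Introduction

For an invertible matrix $A$, the number $\|A^{-1}\|$ answers two questions. It bounds the error in an approximate solution of $Ax=y$ in terms of the residual, and, by the Eckart–Young theorem, its reciprocal is the distance from $A$ to the singular matrices. Radius theorems say that the two questions still have a common answer when the equation is replaced by an inclusion $y\in F(x)$.

Let $(X,d)$ be a metric space, $Y$ a normed space, and $F:X\rightrightarrows Y$ a mapping whose graph $\operatorname{gph}F$ contains $(\bar x,\bar y)$. The mapping is *metrically regular at $\bar x$ for $\bar y$* if, for some $\kappa>0$,

$$d(x,F^{-1}(y))\le \kappa\, d(y,F(x))\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y). \tag{1.1}$$

The infimum of such $\kappa$ is the *regularity modulus*. The reference point never changes, so we denote the modulus simply by $\operatorname{reg}F$. We also use the *rate of surjection* $\operatorname{sur}F=1/\operatorname{reg}F$. Our conventions are $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$, so regularity fails exactly when $\operatorname{sur}F=0$. The graph is *locally closed* at $(\bar x,\bar y)$ if it is closed relative to some neighborhood of that point.

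By a *perturbation* we mean a function $g:X\to Y$ with $g(\bar x)=0$ and finite Lipschitz modulus

$$\operatorname{lip}g=\limsup_{x,x'\to\bar x,\ x\ne x'}\frac{\|g(x)-g(x')\|}{d(x,x')}.$$

The normalization $g(\bar x)=0$ costs nothing, since adding a constant only translates the graph. Two quantities describe the effect of perturbations on $F$: the *radius of metric regularity*

$$\operatorname{rad}F=\inf\{\operatorname{lip}g:\ F+g\text{ is not metrically regular at }\bar x\text{ for }\bar y\},$$

and the *calmness modulus of the regularity modulus*

$$\operatorname{clm}(\operatorname{reg})(F)=\limsup_{\operatorname{lip}g\to0,\ \operatorname{lip}g>0}\frac{|\operatorname{reg}(F+g)-\operatorname{reg}F|}{\operatorname{lip}g}.$$

The latter is defined only for metrically regular $F$. An upper limit over the empty set is read as zero.

The basic result on the radius is due to Dontchev, Lewis and Rockafellar. We quote it for comparison and do not use it.

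**Theorem 1.1.** (radius theorem in finite dimensions, [4]) *If $X$ and $Y$ are finite-dimensional normed spaces and $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$, then $\operatorname{rad}F=1/\operatorname{reg}F$.*

The inequality $\ge$ descends from the work of Lyusternik [11], Graves [7] and Milyutin [2]. The reverse inequality requires a perturbation that destroys regularity. In [4] it comes from the coderivative criterion for regularity, and in [5] from a criterion based on graphical derivatives. Ioffe [9] gave a direct proof. These arguments show that linear perturbations suffice, a refinement with no counterpart on a manifold, and one we do not pursue.

Dontchev and Lewis [3] extended Theorem 1.1 to the case where $X$ is a Riemannian manifold, and added the formula $\operatorname{clm}(\operatorname{reg})(F)=(\operatorname{reg}F)^2$. They use the Nash embedding theorem and a series of comparison lemmas to transfer the problem to a Euclidean space, where Theorem 1.1 applies. Suitable local coordinates could replace the embedding, but Theorem 1.1 would still carry the weight of the proof.

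The work closest to ours concerns nonlinear perturbations that lower the rate of surjection by exactly their Lipschitz modulus. Ioffe [9] constructed them, locally of rank one away from $\bar x$, for continuous single-valued maps from a complete metric space to a Banach space. Gfrerer and Kruger [6] did so for set-valued mappings with locally closed graph between Asplund spaces. They start from a coderivative criterion, patch rank-one linear maps together with cut-off functions on disjoint balls, and argue separately when the centers of the balls would coincide with $\bar x$.

We prove the theorem of [3] from the definitions, with no embedding, generalized derivatives, iteration or patching. In Section 2 we take nearest points of the graph in a weighted metric and record the one inequality they satisfy. Testing it once gives the Lyusternik–Graves estimate. In Section 3, testing it a second time shows that an extremal perturbation is

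$$g(x)=t\,d(x,S)\,e,$$

where $S\subset X$ consists of the first coordinates of the nearest points and $e$ is a unit vector.

The ideas of Section 2 are known. Measuring distance to the graph in a weighted metric goes back to Thibault's graph-regularity (see [10]). Lemma 2.1 is a compact version of the variational regularity criteria of Ioffe [8], and such criteria are a familiar route to the Lyusternik–Graves estimate [3, 8]. Perturbing along a sequence of nearly extremal points is the strategy of [6, 9]. Our contribution is the choice of $g$ above and its direct verification.

## 2 Nearest points and the sensitivity of the modulus

From now on, $X$ is a locally compact metric space, $Y$ is a finite-dimensional normed space, and $\operatorname{gph}F$ is locally closed at $(\bar x,\bar y)$. We write

$$\sigma=\operatorname{sur}F\in[0,+\infty].$$

We use regularity in the following form. If $G:X\rightrightarrows Y$ has $\bar y\in G(\bar x)$ and $\kappa>\operatorname{reg}G$, then, for $(x,w)$ near $(\bar x,\bar y)$,

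$$y\in G(x),\ \ w\ne y\quad\Longrightarrow\quad w\in G(u)\ \text{ for some }u\text{ with }d(u,x)\le\kappa\|w-y\|. \tag{2.1}$$

Indeed, (1.1) holds for $G$ with a constant smaller than $\kappa$, so $d(x,G^{-1}(w))<\kappa\|w-y\|$.

**Lemma 2.1.** (nearest points) *Suppose $\sigma<+\infty$. Then there exist numbers $\mu_k\downarrow\sigma$, points $(x_k,y_k)\to(\bar x,\bar y)$ in $\operatorname{gph}F$, and points $v_k\to\bar y$ in $Y$ such that*

$$0<r_k:=\|y_k-v_k\|\le\|y-v_k\|+\mu_k\,d(x,x_k)\quad\text{for all }(x,y)\in\operatorname{gph}F. \tag{2.2}$$

**Proof.** Fix $k$, put $\mu_k=\sigma+1/k$, and give $X\times Y$ the metric $\mu_k d(x,x')+\|y-y'\|$. Choose $\varepsilon>0$ so small that the closed ball $B$ of radius $2\varepsilon$ about $(\bar x,\bar y)$ meets $\operatorname{gph}F$ in a compact set, and $d(x,\bar x)+\|y-\bar y\|\le1/k$ on $B$. Since $1/\mu_k<\operatorname{reg}F$, some point $(a,v_k)$ within distance $\varepsilon$ of $(\bar x,\bar y)$ satisfies

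$$d(v_k,F(a))<\mu_k\,d(a,F^{-1}(v_k)). \tag{2.3}$$

Points outside $B$ are farther from $(a,v_k)$ than $(\bar x,\bar y)$ is. By compactness, $\operatorname{gph}F$ therefore has a point $(x_k,y_k)\in B$ nearest to $(a,v_k)$:

$$\mu_kd(x_k,a)+\|y_k-v_k\|\le\mu_kd(x,a)+\|y-v_k\|\quad\text{for all }(x,y)\in\operatorname{gph}F.$$

The triangle inequality now gives the upper bound on $r_k$ in (2.2). If $y_k=v_k$, then $x_k\in F^{-1}(v_k)$, and taking $x=a$ above gives $\mu_kd(a,F^{-1}(v_k))\le d(v_k,F(a))$, contrary to (2.3). Hence $r_k>0$. □

**Proposition 2.2.** (Lyusternik–Graves estimate) *Every perturbation $g$ satisfies*

$$\sigma-\operatorname{lip}g\ \le\ \operatorname{sur}(F+g)\ \le\ \sigma+\operatorname{lip}g.$$

**Proof.** For the right-hand inequality we may assume that $\sigma$ and $\operatorname{reg}(F+g)$ are finite. Take $\kappa>\operatorname{reg}(F+g)$, $\lambda>\operatorname{lip}g$, and the sequences of Lemma 2.1. For large $k$, apply (2.1) to $F+g$ with $x=x_k$, $y=y_k+g(x_k)$ and $w=v_k+g(x_k)$. We obtain points $u_k$ with

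$$d(u_k,x_k)\le\kappa r_k\quad\text{and}\quad v_k+g(x_k)-g(u_k)\in F(u_k).$$

In particular $u_k\to\bar x$, so (2.2) gives, for large $k$,

$$r_k\le\|g(x_k)-g(u_k)\|+\mu_kd(u_k,x_k)\le(\lambda+\mu_k)\kappa r_k.$$

Dividing by $\kappa r_k$ and letting $k\to\infty$ yields $1/\kappa\le\lambda+\sigma$. Now let $\kappa\downarrow\operatorname{reg}(F+g)$ and $\lambda\downarrow\operatorname{lip}g$.

Since $g$ is continuous near $\bar x$, the map $(x,y)\mapsto(x,y+g(x))$ is a local homeomorphism at $(\bar x,\bar y)$. Thus $\operatorname{gph}(F+g)$ is also locally closed there. The inequality just proved, applied to the mapping $F+g$ and the perturbation $-g$, is the left-hand inequality. □

## 3 The radius theorem on manifolds

Inequality (2.2) says that moving a distance $\delta$ from $x_k$ brings the values of $F$ at most $\mu_k\delta$ closer to $v_k$. To offset this gain, we push the values away from $v_k$ by $t\delta$, whichever way we move. A single distance function does this at all the points $x_k$ at once.

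**Proposition 3.1.** (extremal perturbations) *Suppose $\sigma<+\infty$. Then there exist a set $S\subset X$ and a unit vector $e\in Y$ such that, for each $t\in[0,\sigma]$, the function $g_t(x)=t\,d(x,S)\,e$ is a perturbation satisfying*

$$\operatorname{lip}g_t=t\quad\text{and}\quad\operatorname{sur}(F+g_t)=\sigma-t.$$

**Proof.** Take the sequences of Lemma 2.1 (nearest points). After passing to a subsequence, the unit vectors $e_k=(y_k-v_k)/r_k$ converge to a unit vector $e$, and either every $x_k$ equals $\bar x$ or none does. Put $S=\{x_1,x_2,\dots\}$. Since $x_k\to\bar x$, in both cases each $x_k$ is an isolated point of $S$. Hence there exist $\rho_k>0$ such that

$$d(u,S)=d(u,x_k)\quad\text{whenever }d(u,x_k)\le\rho_k.$$

Clearly $g_t(\bar x)=g_t(x_k)=0$ and $\operatorname{lip}g_t\le t$.

We claim that $\operatorname{sur}(F+g_t)\le\sigma-t$. We may assume $\operatorname{reg}(F+g_t)$ is finite. Take any $\kappa>\operatorname{reg}(F+g_t)$, and choose $s_k>0$ with

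$$\kappa s_k\le\rho_k\quad\text{and}\quad(1+t\kappa)s_k\le r_k.$$

Then $s_k\to0$. For large $k$, apply (2.1) to $F+g_t$ with $x=x_k$, $y=y_k$ and $w=y_k-s_ke_k$. We obtain points $u_k$ with $\delta_k:=d(u_k,x_k)\le\kappa s_k$ and $w-g_t(u_k)\in F(u_k)$. Since $\delta_k\le\rho_k$, this inclusion reads

$$z_k:=y_k-s_ke_k-t\delta_ke\in F(u_k).$$

Now

$$z_k-v_k=(r_k-s_k-t\delta_k)e_k+t\delta_k(e_k-e),$$

and $r_k-s_k-t\delta_k\ge0$ by the choice of $s_k$. Applying (2.2) at the point $(u_k,z_k)$ therefore gives

$$r_k\le r_k-s_k-t\delta_k+t\delta_k\|e_k-e\|+\mu_k\delta_k.$$

Because $\mu_k\ge t$ and $\delta_k\le\kappa s_k$, we deduce

$$s_k\le\big(\mu_k-t+t\|e_k-e\|\big)\kappa s_k.$$

Dividing by $\kappa s_k$ and letting $k\to\infty$ yields $1/\kappa\le\sigma-t$, which proves the claim.

Combining the claim with Proposition 2.2 (Lyusternik–Graves estimate), we have

$$\sigma-t\le\sigma-\operatorname{lip}g_t\le\operatorname{sur}(F+g_t)\le\sigma-t,$$

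so equality holds throughout. □

The intrinsic distance on a connected Riemannian manifold is a metric inducing the manifold topology [1, Chapter V], so the manifold is a locally compact metric space. If the manifold is disconnected, the components not containing $\bar x$ are at infinite distance from $\bar x$, play no part in (1.1), and may be discarded. Our standing assumptions thus cover the setting of [3], and it remains only to read off the result.

**Radius theorem on manifolds.** *Let $X$ be a Riemannian manifold, or any locally compact metric space, and let $Y$ be a finite-dimensional normed space. Suppose the graph of $F:X\rightrightarrows Y$ is locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Then, at that point,*

$$\operatorname{rad}F=\frac1{\operatorname{reg}F}, \tag{3.1}$$

*and the infimum defining the radius is attained whenever it is finite. If $F$ is metrically regular at $\bar x$ for $\bar y$, then also*

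$$\operatorname{clm}(\operatorname{reg})(F)=(\operatorname{reg}F)^2. \tag{3.2}$$

**Proof.** If $\sigma=+\infty$, Proposition 2.2 gives $\operatorname{reg}(F+g)=0$ for every perturbation $g$. Both sides of (3.1) are then infinite, and both sides of (3.2) vanish.

Suppose $\sigma<+\infty$. By Proposition 2.2, no perturbation with $\operatorname{lip}g<\sigma$ destroys regularity. By Proposition 3.1, the perturbation $g_\sigma$ does, and $\operatorname{lip}g_\sigma=\sigma$. This proves (3.1), with attainment.

Finally, suppose $0<\sigma<+\infty$. If $\operatorname{lip}g=t\in(0,\sigma)$, then $\operatorname{sur}(F+g)$ lies in $[\sigma-t,\sigma+t]$ by Proposition 2.2, so

$$\frac{|\operatorname{reg}(F+g)-\operatorname{reg}F|}{\operatorname{lip}g}=\frac{|\sigma-\operatorname{sur}(F+g)|}{t\,\sigma\operatorname{sur}(F+g)}\le\frac1{\sigma(\sigma-t)}.$$

By Proposition 3.1, equality holds for $g=g_t$. Letting $t\downarrow0$ gives (3.2). □

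## References

[1] W.M. Boothby. *An Introduction to Differentiable Manifolds and Riemannian Geometry.* Academic Press, Orlando, second edition, 1986.

[2] A.V. Dmitruk, A.A. Milyutin, and N.P. Osmolovskiĭ. Lyusternik's theorem and the theory of extrema. *Uspekhi Mat. Nauk*, 35:11–46, 1980.

[3] A.L. Dontchev and A.S. Lewis. Perturbations and metric regularity. *Set-Valued Analysis*, 13:417–438, 2005.

[4] A.L. Dontchev, A.S. Lewis, and R.T. Rockafellar. The radius of metric regularity. *Transactions of the AMS*, 355:493–517, 2003.

[5] A.L. Dontchev, M. Quincampoix, and N. Zlateva. Aubin criterion for metric regularity. *Journal of Convex Analysis*, 13:281–297, 2006.

[6] H. Gfrerer and A.Y. Kruger. The radius of metric regularity revisited. arXiv:2210.13790, 2022.

[7] L.M. Graves. Some mapping theorems. *Duke Mathematical Journal*, 17:111–114, 1950.

[8] A.D. Ioffe. Metric regularity and subdifferential calculus. *Russian Mathematical Surveys*, 55:501–558, 2000.

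[9] A.D. Ioffe. On robustness of the regularity property of maps. *Control and Cybernetics*, 32:543–554, 2003.

[10] A.D. Ioffe. Metric regularity. Theory and applications – a survey. arXiv:1505.07920, 2015.

[11] L.A. Lyusternik. On the conditional extrema of functionals. *Mat. Sbornik*, 41:390–401, 1934.
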